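# Sharp Error Bounds for Sparse Nonnegative Tucker Completion under General Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative Tucker decomposition with sparse factors is a standard model for incomplete multiway data. Zhang and Ng bounded the Hellinger-type error of a penalized likelihood estimator in this model by $O((1+\gamma)D\log(n_m)/m)$. Here $D$ counts the parameters, $m$ is the expected sample size, $n_m$ is the largest dimension, and $\gamma$ bounds the entrywise Kullback–Leibler divergences. We determine what should replace the logarithm. Each noise model is assigned a number $L$, computed from the law of a single entry. We prove an oracle inequality in which, apart from the cost of the supports, each parameter costs $1+\log\min\{L,1+m/D\}$ at fixed tensor order. It needs no bound on the entries or divergences and no knowledge of the rank or sparsity. The number $L$ is an absolute constant for every additive log-concave noise and for Poisson and Bernoulli observations. When the factors have on average at least one nonzero entry per row, this gives the minimax rate for these models with no logarithmic gap. We also show that the dependence on $L$ is optimal. Hence a logarithm is unavoidable for general noise, even when $\gamma\le1$.

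## 1. Introduction

Images, spectra and count tables are often stored as nonnegative tensors whose entries are noisy and partly missing. Nonnegative Tucker decomposition (NTD) describes such a tensor by a small core and one factor matrix per mode. Sparse factors reduce the number of parameters further. Consider an $n_1\times\cdots\times n_d$ tensor with an $r_1\times\cdots\times r_d$ core and $s_i$ nonzero entries in the $i$th factor. Put

$$
D=r_1\cdots r_d+\sum_{i=1}^d s_i,\qquad \Gamma_0=r_1\cdots r_d+\sum_{i=1}^d s_i\log\frac{en_ir_i}{s_i}.
$$

For matrices, Soni et al. [18] analyzed penalized maximum likelihood under sparse factor models and general noise. Sambasivan and Haupt [17] proved lower bounds that match up to logarithms. Klopp et al. [13] identified support terms like those in $\Gamma_0$ for row-sparse factors under Gaussian noise, with a logarithmic gap for real-valued factors. For low-rank matrices without sparsity, Frobenius bounds free of logarithms are known; see Liu and Weng [14].

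The method of [18] was extended to CP decomposition by Jain et al. [10] and recently by Chen et al. [6], and to the tensor-tensor product in [23]. Zhang and Ng [24] treated sparse NTD. Their main result, [24, Theorem 4.1], is an oracle inequality with remainder of order $(1+\gamma)D\log(n_m)/m$, while their lower bound has order $D/m$. The proof encodes the factors on a grid, which produces the logarithm. The need for finite $\gamma$ excludes uniform noise. For Poisson data it leads to a positive lower bound on the intensities, although sparse factors naturally create zeros.

The $\rho$-estimators of Baraud, Birgé and Sart [3, 2] avoid such boundedness assumptions. For a regression class of VC dimension $V$, their risk bound has order $(V/m)\log(e+m/V)$ under unimodal additive noise [3, 2] and in exponential families [5]. These are the closest general results to ours, and they retain a logarithm. Table 1 compares the bounds.

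**Table 1.** Order of $m$ times the squared Hellinger error for sparse NTD, with $d$ fixed. The second row is what the cited theorems give for this model.

| Method | Noise | Error bound |
|---|---|---|
| Penalized likelihood [24] | divergences at most $\gamma$ | $(1+\gamma)D\log n_m$ |
| VC bounds [3, 2, 5] | unimodal additive, exponential families | $\Gamma_0+D\log(1+m/D)$ |
| This paper | type $(1,L)$, see Section 3 | $\Gamma_0+D\log\min\{L,1+m/D\}$ |
| This paper | log-concave, Poisson, Bernoulli | $\Gamma_0$ |

This paper makes three contributions.

(1) We prove an oracle inequality with absolute constants that adapts to the rank, the sparsity and the noise model. The main new tool is Lemma A.2. It splits a Hellinger ball of Tucker tensors into $e^{O(D)}$ pieces, on each of which the test statistics have a small approximate envelope.

(2) We obtain the rate $\Gamma_0/m$ uniformly over all log-concave noise laws, smooth or not, and for Student, Poisson and Bernoulli observations. An unknown log-concave law costs only an additive term.

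(3) We prove a lower bound of order $\Gamma_0/m$, up to the trivial cap, for every continuous noise model. We also show that the extra term involving $L$ cannot be improved.

Section 2 fixes notation and Section 3 defines the estimator. Sections 4 and 5 state the upper and lower bounds, and Section 6 lists open questions. The proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notation

Let $d\ge2$, $N=n_1\cdots n_d$ and $n_m=\max_i n_i$. Entries are indexed by $\omega\in[n_1]\times\cdots\times[n_d]$. The number of nonzero entries of $A$ is $\|A\|_0$. The letter $C$ denotes absolute constants that may change between occurrences. The symbols $\lesssim_d$, $\gtrsim_d$ and $\asymp_d$ hide constants depending only on $d$.

### 2.2 Multilinear Operators

The tensor $\mathcal X=\mathcal C\times_1A_1\cdots\times_dA_d$, with $A_i\in\mathbb R^{n_i\times r_i}$, has entries

$$
\mathcal X_\omega=\sum_{j_1,\dots,j_d}\mathcal C_{j_1\cdots j_d}\prod_{i=1}^d(A_i)_{\omega_ij_i}.
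$$

These are polynomials of degree $d+1$ in the core and the factors. The mode-$i$ unfoldings satisfy $\mathcal X_{(i)}=A_i\mathcal C_{(i)}(\otimes_{j\ne i}A_j)^T$.

Let $1\le r_i\le n_i$, $1\le s_i\le n_ir_i$ and $I\subseteq[0,\infty)$. We write $\mathfrak L(\mathbf r,\mathbf s,I)$ for the tensors with entries in $I$ that have such a decomposition with $\mathcal C\ge0$, $A_i\ge0$ and $\|A_i\|_0\le s_i$.

### 2.3 Kullback–Leibler Divergence and Hellinger Affinity

Let $K(p\|p')$ be the Kullback–Leibler divergence, $H(p,p')=\int\sqrt{pp'}$ the affinity, and $h^2=1-H$ the squared Hellinger distance. Then $2h^2\le-2\log H\le K$. For arrays of laws indexed by $\omega$, define the metric $\mathbf h$ by

$$
\mathbf h^2(\mathbf P,\mathbf P')=\frac1N\sum_\omega h^2(P_\omega,P'_\omega).
$$

For $a,b\ge0$, let $\psi(a,b)=(b-a)/(b+a)$, with $\psi(0,0)=0$.

## 3. Sparse NTD and Completion With Noisy Observations

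Each index belongs to $\Omega$ independently with probability $m/N$, where $1\le m\le N$. We observe $\Omega$ and $(\mathcal Y_\omega)_{\omega\in\Omega}$. The $\mathcal Y_\omega$ are independent of each other and of $\Omega$, with arbitrary laws $\mathbf P^*=(P^*_\omega)$.

A *noise model* is a family $\mathcal P=\{p_x:x\in I\}$ of finite-valued densities with respect to a fixed measure $\mu$, where $I\subseteq[0,\infty)$. Write $\mathbf p_{\mathcal X}=(p_{\mathcal X_\omega})_\omega$. The model is *continuous* if $I$ is $[0,c]$ or $[0,\infty)$ and $x\mapsto p_x$ is continuous for $h$. Define

$$
G_x(t)=\sup_F\int\max_{z\in F}\psi^2(p_x,p_z)\,p_x\,d\mu,
$$

where $F$ runs over the finite subsets of $I\cap[x-t,x+t]$.

**Definition 3.1.** Let $q\ge1$ be an integer and $L\in[1,\infty]$. The model has *type $(q,L)$* if the following hold.

* **(N1)** For all $y$ and $u\ge0$, the set $\{x\in I:p_x(y)>u\}$ is the intersection of $I$ with a union of at most $q$ intervals.
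* **(N2)** $G_x(\alpha|z-x|)\le L\alpha^2h^2(p_x,p_z)$ for all $x,z\in I$ and $\alpha\ge1$. For $L=\infty$ this imposes nothing.

Any model whose likelihood is unimodal in $x$ has type $(1,\infty)$. Set

$$
\Gamma_{q,L}(\mathbf r,\mathbf s)=\Gamma_0+D\log\big(dq\min\{L,\,1+m/D\}\big).
$$

Let $\mathfrak P$ be a countable collection of noise models, each with a given type and a weight $\Delta(\mathcal P)\ge0$, where $\sum_{\mathcal P}e^{-\Delta(\mathcal P)}\le1$. If the noise model is known, take that model alone with weight zero.

A *candidate* $\chi=(\mathcal P,\mathcal C,A_1,\dots,A_d)$ consists of a model in $\mathfrak P$, a nonnegative core, and nonzero nonnegative factors whose product $\mathcal X$ has entries in the parameter set of $\mathcal P$. Its array of densities is denoted by $\mathbf p_\chi$. With $\mathbf r$ the size of its core and $s_i=\|A_i\|_0$, its penalty is

$$
\operatorname{pen}(\chi)=\Gamma_{q,L}(\mathbf r,\mathbf s)+\Delta(\mathcal P).
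$$

Let $\Upsilon$ be any nonempty countable set of candidates. Define

$$
\mathbf T(\chi,\chi')=\sum_{\omega\in\Omega}\psi\big(p_{\chi,\omega}(\mathcal Y_\omega),p_{\chi',\omega}(\mathcal Y_\omega)\big),
$$

$$
\Phi(\chi)=\sup_{\chi'\in\Upsilon}\{\mathbf T(\chi,\chi')-\lambda\operatorname{pen}(\chi')\}+\lambda\operatorname{pen}(\chi).
$$

The estimator $\widehat\chi$ is the first candidate, in a fixed enumeration, with $\Phi(\widehat\chi)\le\inf_\Upsilon\Phi+1$. Its tensor is $\widehat{\mathcal X}$.

**Remark 3.1.** This is the penalized $\rho$-estimation scheme of [3, 2], used with the test statistic of Suresh [20]. Replacing $\psi(a,b)$ by $\log(b/a)$ would give penalized maximum likelihood.

**Remark 3.2.** The number $L$ resembles Alexander's capacity function [1, 8], which compares the envelope of a ball with its radius. That capacity refers to the whole statistical model. It can be large for tensors even under Gaussian noise, because a small ball allows a large change in any one slice. Condition (N2) concerns only one scalar parameter.

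## 4. Error Bounds

The following is the main result.

**Theorem 4.1.** *There are absolute constants $\lambda_0,C$ with the following property. For every $\lambda\ge\lambda_0$, every $\mathbf P^*$ and every $\xi>0$, with probability at least $1-e^{-\xi}$,*

$$
\mathbf h^2(\mathbf P^*,\mathbf p_{\widehat\chi})\le C\inf_{\chi\in\Upsilon}\left\{\mathbf h^2(\mathbf P^*,\mathbf p_\chi)+\frac{\lambda\operatorname{pen}(\chi)}m\right\}+\frac{C\xi}m .
$$

*The same bound without the last term holds in expectation.*

From now on $\lambda=\lambda_0$. Unless stated otherwise, $\Upsilon$ contains all candidates with rational cores and factors, of all sizes $r_i\le n_i$. The estimator then uses neither the true rank nor the true sparsity.

**Corollary 4.1.** *Let the noise model be known, continuous and of type $(q,L)$. Let $\mathbf P^*=\mathbf p_{\mathcal X^*}$ with $\mathcal X^*\in\mathfrak L(\mathbf r,\mathbf s,I)$.*

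*(a) We have $\mathbb E\,\mathbf h^2(\mathbf p_{\mathcal X^*},\mathbf p_{\widehat{\mathcal X}})\le C\,\Gamma_{q,L}/m$.*

*(b) If $K(p_{\mathcal X^*_\omega}\|p_x)\le\gamma$ for all $\omega$ and $x\in I$, then*

$$
\frac1N\,\mathbb E\Big[-2\log\prod_\omega H(p_{\widehat{\mathcal X}_\omega},p_{\mathcal X^*_\omega})\Big]\le C(2+\gamma)\frac{\Gamma_{q,L}}m .
$$

*(c) If $I=[0,c]$ and each $p_x$ has mean $x$ and variance at most $V$, then*

$$
\frac1N\,\mathbb E\|\widehat{\mathcal X}-\mathcal X^*\|_F^2\le C(V+c^2)\frac{\Gamma_{q,L}}m .
$$

**Remark 4.1.** Part (b) uses the loss of [24, Theorem 4.1]. For fixed $d,q,L$, it replaces $D\log n_m$ by $\Gamma_0$. One always has $\Gamma_0\le D(1+2\log n_m)$. If a fixed fraction of each factor is nonzero, then $\Gamma_0=O(D)$ and the whole logarithm is gained.

**Remark 4.2.** Theorem 4.1 also applies to a completely arbitrary noise model on the grid of [24], which has $O(n_m^\beta)$ levels per parameter. The entries of the grid tensors lie in a set $I$ of size $n_m^{O(d\beta)}$, so (N1) holds with $q=|I|$. For fixed $d$, the remainder in $\mathbf h^2$ is then $O(\beta D\log(n_m)/m)$, with no $\gamma$. Converting to the loss of [24] multiplies both terms of the oracle inequality by $2+\gamma$. We do not recover the leading constant $3$ of [24].

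**Remark 4.3.** The case $L=\infty$ is essentially the VC bound of [3, 2, 5]. The new content is the case of finite $L$. As in those papers, the bound is robust: independently contaminating each observation with probability $\varepsilon$ adds at most $C\varepsilon$ to the bound in (a).

### 4.1 Additive Noise

Let $p_x(y)=f(y-x)$ for a density $f$ on $\mathbb R$.

**Theorem 4.2.** *If $f$ is log-concave, the model has type $(1,16)$. Hence, in the setting of Corollary 4.1,*

$$
\mathbb E\,\mathbf h^2(\mathbf p_{\mathcal X^*},\mathbf p_{\widehat{\mathcal X}})\le C\,\frac{\Gamma_0+D\log d}{m}. \tag{1}
$$

*If $f$ is unimodal and $\log f$ is Lipschitz, as for the Cauchy and Student laws, the model has type $(1,L_f)$. Here $L_f$ is finite and unchanged by rescaling $f$.*

**Remark 4.4.** The constant in (1) does not depend on $f$, and the entries may be unbounded. For entries in $[0,c]$, Corollary 4.1(c) has the prefactor $\sigma^2+c^2$ under Gaussian noise of variance $\sigma^2$. Under Laplace noise of scale $\tau$ it has the prefactor $\tau^2+c^2$, compared with $(1+c^2/\tau^2)(\tau+c)^2$ in [24].

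For uniform noise on $[-\sigma,\sigma]$ one has $\gamma=\infty$, so [24] gives no bound. Here $h^2(p_x,p_z)=\min\{1,|x-z|/(2\sigma)\}$. Thus (1) bounds the mean *absolute* error per entry by $C(\sigma+c)(\Gamma_0+D\log d)/m$.

### 4.2 Poisson and Bernoulli Observations

**Theorem 4.3.** *The Poisson model with mean $x\in[0,\infty)$ has type $(1,72)$. The Bernoulli model with mean $x\in[0,1]$ has type $(1,12)$. Hence (1) holds for both.*

**Remark 4.5.** Zero intensities are allowed. For Poisson intensities in $[0,c]$, the Frobenius prefactor is $c+c^2$. In [24] it is $c+c^3/\varrho$, and all intensities must be at least $\varrho>0$.

### 4.3 Unknown Log-Concave Noise

**Theorem 4.4.** *There is a weighted collection $\mathfrak P$, depending only on $m$, with the following property. Let $\mathcal X^*\in\mathfrak L(\mathbf r,\mathbf s,[0,\infty))$ be observed with i.i.d. additive noise having any log-concave density of mean zero and variance $\sigma^2$. Then*

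$$
\mathbb E\,\mathbf h^2(\mathbf P^*,\mathbf p_{\widehat\chi})\le C\,\frac{\Gamma_0+D\log d+m^{1/5}+\log(3+|\log\sigma|)}m .
$$

If $d\le5$ and $s_i\ge n_i$ for all $i$, then $m^{1/5}\le n_m\le\Gamma_0$. The rate (1) is then attained without knowing the noise law, provided $\log(3+|\log\sigma|)\le\Gamma_0$.

## 5. Minimax Lower Bounds

Throughout this section, assume

$$
r_i\le n_i\le s_i\le n_ir_i,\qquad r_i\le\prod_{j\ne i}r_j,\qquad i\in[d]. \tag{2}
$$

Every Tucker rank satisfies the last inequality. A tensor with no zero slice necessarily has $s_i\ge n_i$. Define

$$
\mathfrak R(\mathcal P)=\inf_{\widetilde{\mathbf P}}\ \sup_{\mathcal X^*\in\mathfrak L(\mathbf r,\mathbf s,I)}\mathbb E\,\mathbf h^2(\mathbf p_{\mathcal X^*},\widetilde{\mathbf P}),
$$

where the infimum is over all estimators of the array of laws.

**Theorem 5.1.** *For every continuous noise model, with $h_{\max}=\sup_{x,z}h(p_x,p_z)$,*

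$$
\mathfrak R(\mathcal P)\gtrsim_d\min\{h_{\max}^2,\ \Gamma_0/m\}.
$$

A constant estimator has risk at most $h_{\max}^2$. Together with (1), this gives

$$
\mathfrak R(\mathcal P)\asymp_d\min\{h_{\max}^2,\ \Gamma_0/m\}
$$

for every log-concave additive noise and for Poisson and Bernoulli observations. The next theorem shows that other models can be harder, by exactly the amount that Theorem 4.1 allows.

**Theorem 5.2.** *Let $c>0$ and $L\in[16,\infty]$. Let $\mathfrak N_L$ consist of the continuous models on $[0,c]$ of type $(1,L)$ with $K(p_x\|p_z)\le1$ for all $x,z$. Then*

$$
\sup_{\mathcal P\in\mathfrak N_L}\mathfrak R(\mathcal P)\asymp_d\min\left\{1,\ \frac{\Gamma_0+D\log\min\{L,1+m/D\}}m\right\}.
$$

**Remark 5.1.** Take $L=\infty$, $n_i=n$, fixed ranks, and $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. The right side then has order $D\log(n)/m$, although $\gamma\le1$. Thus no estimator can remove the logarithm from [24, Theorem 4.1] under a bound on $\gamma$ alone. The least favorable model in our proof depends on $m$ and on the tensor class. Related effects are known in classification with bounded noise [15, 16].

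## 6. Conclusions and Future Work

For fixed order and under (2), the minimax Hellinger rate of sparse NTD and completion is $\Gamma_0/m$, up to the trivial cap, for the usual noise models. Over models of type $(1,L)$, the worst case adds $(D/m)\log\min\{L,1+m/D\}$.

These results are statistical. As for the global minimizer analyzed in [24], no polynomial-time algorithm is claimed. The upper bounds hold for all sparsity levels, but the lower bounds leave open the range $s_i<n_i$ and the exact dependence on $d$ and $q$. We also do not determine when penalized maximum likelihood attains the same rates.

## Appendix A. An Entropy Bound

We use the following form of Warren's theorem [22], given in [9, Corollary 2.1]. If $n\ge D$ and $k\ge1$, then $n$ polynomials of degree at most $k$ on $\mathbb R^D$ realize at most $(8ekn/D)^D$ sign vectors in $\{-1,0,1\}^n$. The first lemma combines this with Dudley's sampling argument [7].

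**Lemma A.1.** *Let $\Theta\subset\mathbb R^D$ be finite and let $(E_\theta)_{\theta\in\Theta}$ be events. Suppose that, for each outcome, membership in $E_\theta$ is determined by the signs at $\theta$ of $b$ polynomials of degree at most $k$. For $0<\eta\le1$, there is $\Theta'\subseteq\Theta$ with*

$$
\log|\Theta'|\le2D\log(24ebk/\eta)
$$

*such that every $\theta\in\Theta$ satisfies $\mathbb P(E_\theta\triangle E_{\theta'})\le\eta$ for some $\theta'\in\Theta'$.*

**Proof.** Take a maximal set $\Theta'$ whose pairwise distances exceed $\eta$, and write $|\Theta'|=e^{Dz}$. We may assume $z\ge1$. Draw $n=\lceil2Dz/\eta\rceil\le3Dz/\eta$ independent outcomes. The probability that they fail to separate some pair is at most $\binom{|\Theta'|}2e^{-\eta n}<1$. Hence some $bn$ polynomials realize at least $|\Theta'|$ sign vectors, and $e^z\le24ebkz/\eta$. Now use $z\le e^{z/2}$. ∎

Call $g:[0,\infty)\to[0,\infty)$ a *gauge* if it is nondecreasing, $g(0)=0$, and $g(\alpha t)\le\alpha^3g(t)$ for all $\alpha\ge1$. A gauge may be bounded and may jump at zero.

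**Lemma A.2.** *Let $\Theta\subset\mathbb R^D$ be finite. For $j\in[n]$, let $f_j$ be a polynomial of degree at most $k$, let $g_j$ be a gauge, and put $\varphi_j(\theta)=g_j(|f_j(\theta)|)$. Let $u:\Theta\to\mathbb R^n$ satisfy the following.*

*(a) On $\Theta$, $u_j^2\le\varphi_j$ for all $j$, and $\sum_j\varphi_j\le R$.*

*(b) For each $j$ and $z\in\mathbb R$, there is a union $U$ of at most $q$ intervals such that $u_j(\theta)>z$ if and only if $f_j(\theta)\in U$.*

*Then, for $0<\epsilon\le\sqrt R$, the set $u(\Theta)$ is covered by at most $(ekqR/\epsilon^2)^{CD}$ Euclidean balls of radius $\epsilon$.*

The covering bounds of Zhang and Kileel [25] for polynomial images contain a factor depending on the ambient dimension and do not treat such coordinatewise transformations. The random thresholds below are in the spirit of max-stable sketches [19].

**Proof.** *Step 1: a short list of approximate envelopes.* Choose independent random variables $a_j$ as follows. The variable $a_j$ takes values among $\infty$ and the nonzero numbers $|f_j(\theta)|$, $\theta\in\Theta$. At each such number $t$,

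$$
\mathbb P(a_j\le t)=g_j(t)/(10R).
$$

This is possible because $g_j$ is nondecreasing and at most $R$ at those points. It follows that $\mathbb P(a_j\le t)\le g_j(t)/(10R)$ for every $t\ge0$. Put

$$
w_j(\theta)=\big(f_j(\theta)/a_j\big)^6,\qquad \pi_j(\theta)=\frac{\varphi_j(\theta)}{10R},\qquad E_\theta=\Big\{\sum_jw_j(\theta)\ge1\Big\}.
$$

Then $\sum_j\pi_j(\theta)\le1/10$. By the gauge property,

$$
\mathbb P(w_j(\theta)\ge1)=\pi_j(\theta),\qquad \mathbb P(w_j(\theta)\ge z)\le z^{-1/2}\pi_j(\theta)\quad(0<z\le1).
$$

Integrating over $z$ gives $\mathbb E\min\{1,w_j(\theta)\}\le2\pi_j(\theta)$.

For $\theta,\theta'\in\Theta$, consider the independent events

$$
F_j=\{w_j(\theta)\ge1,\ w_j(\theta')<\tfrac12\},\qquad
F_j'=\Big\{w_i(\theta)<1\text{ for all }i\ne j,\ \sum_{i\ne j}w_i(\theta')<\tfrac12\Big\}.
$$

We have $\mathbb P(F_j)\ge(\pi_j(\theta)-2\pi_j(\theta'))_+$. A union bound, and Markov's inequality applied to $\sum_i\min\{1,w_i(\theta')\}$, give $\mathbb P(F_j')\ge1-\frac1{10}-\frac4{10}=\frac12$. The events $F_j\cap F_j'$ are disjoint and lie in $E_\theta\setminus E_{\theta'}$. Therefore

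$$
\mathbb P(E_\theta\triangle E_{\theta'})\ge\frac1{20R}\sum_j\big(\varphi_j(\theta)-2\varphi_j(\theta')\big)_+ .
$$

Membership in $E_\theta$ is decided by one polynomial of degree at most $6k$. Apply Lemma A.1 with $\eta=\epsilon^2/(80R)$. It gives a set $\Theta'$ of size at most $(ekR/\epsilon^2)^{CD}$ such that each $\theta$ has some $\theta'\in\Theta'$ with

$$
\sum_j\big(\varphi_j(\theta)-2\varphi_j(\theta')\big)_+\le\epsilon^2/4. \tag{3}
$$

*Step 2: covering under one envelope.* Fix $\theta'\in\Theta'$ and put $b_j=\sqrt{2\varphi_j(\theta')}$, so that $\|b\|^2\le2R$. Let $\tilde u_j$ be $u_j$ clipped to $[-b_j,b_j]$. Since $(|u_j|-b_j)_+^2\le(\varphi_j-b_j^2)_+$, every $\theta$ satisfying (3) has $\|u(\theta)-\tilde u(\theta)\|\le\epsilon/2$.

It remains to cover $\tilde u(\Theta)$ at radius $\epsilon/2$. We may assume $b\ne0$. Draw $j$ with probability $b_j^2/\|b\|^2$, and then draw $z$ uniformly from $(-b_j,b_j)$. The events $\widetilde E_\theta=\{u_j(\theta)>z\}$ satisfy

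$$
\mathbb P(\widetilde E_{\theta_1}\triangle\widetilde E_{\theta_2})=\sum_j\frac{b_j|\tilde u_j(\theta_1)-\tilde u_j(\theta_2)|}{2\|b\|^2}\ge\frac{\|\tilde u(\theta_1)-\tilde u(\theta_2)\|^2}{8R}.
$$

By (b), membership is decided by $2q$ polynomials of degree at most $k$. Lemma A.1 with $\eta=\epsilon^2/(32R)$ gives the required cover, of size at most $(ekqR/\epsilon^2)^{CD}$. Multiplying by $|\Theta'|$ finishes the proof. ∎

Let $\zeta_j$ be independent random signs, and let $S=\max_\theta\|u(\theta)\|^2\le R$. Dudley's entropy integral [4] and Lemma A.2 give

$$
\mathbb E\max_\theta\Big|\sum_j\zeta_ju_j(\theta)\Big|\le C\int_0^{\sqrt S}\sqrt{D\log(ekqR/\epsilon^2)}\,d\epsilon\le C\sqrt{DS\log(ekqR/S)}.
$$

For any $\alpha\ge1$, we have $\log(R/S)\le\log\alpha+R/(\alpha S)$. Hence

$$
\mathbb E\max_\theta\Big|\sum_j\zeta_ju_j(\theta)\Big|\le C\sqrt{D\big(S\log(ekq\alpha)+R/\alpha\big)}. \tag{4}
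$$

This also holds trivially when $S=0$.

## Appendix B. Proofs of Theorem 4.1 and Corollary 4.1

We begin with moment bounds of the kind used in [2, 20].

**Lemma B.1.** *Let $P$ be any law, let $p,p'$ be densities, and put $b=h^2(P,p)$. For measurable $0\le\phi\le1$,*

$$
\int\phi\,dP\le2\int\phi\,p\,d\mu+4b. \tag{5}
$$

*Moreover,*

$$
\int\psi^2(p,p')\,dP\le8h^2(p,p')+4b,\qquad \int\psi(p,p')\,dP\le10b-\tfrac12h^2(p,p'). \tag{6}
$$

**Proof.** Let $\pi$ and $\pi_0$ be densities of $P$ and $p\,d\mu$ with respect to a common measure. The inequality $\pi\le2\pi_0+2(\sqrt\pi-\sqrt{\pi_0})^2$ gives (5).

Write $\psi=\psi(p,p')$ and $\Xi=\int(p'-p)^2/(p'+p)\,d\mu$. Then

$$
2h^2(p,p')\le\Xi\le4h^2(p,p'),\qquad \int\psi^2p\,d\mu\le\Xi,\qquad \int\psi\,p\,d\mu=-\Xi/2.
$$

The first bound in (6) now follows from (5). For the second, the Cauchy–Schwarz inequality gives

$$
\int\psi(\pi-\pi_0)=\int\psi(\sqrt\pi-\sqrt{\pi_0})^2+2\int\psi\sqrt{\pi_0}(\sqrt\pi-\sqrt{\pi_0})\le2b+2\sqrt{2b\Xi}\le10b+\Xi/4.\qquad∎
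$$

Fix $\bar\chi\in\Upsilon$, with densities $\bar p_\omega$, and put

$$
B=m\,\mathbf h^2(\mathbf P^*,\mathbf p_{\bar\chi}),\qquad \mathcal H(\chi)=m\,\mathbf h^2(\mathbf p_{\bar\chi},\mathbf p_\chi).
$$

A *pattern* $J$ specifies the noise model, the core size and the supports of the factors. The candidates with pattern $J$ form a set $\Upsilon_J$ and share a penalty $\operatorname{pen}_J$. Define

$$
Z_J(v)=\sup\{\mathbf T(\bar\chi,\chi)-\mathbb E\mathbf T(\bar\chi,\chi):\ \chi\in\Upsilon_J,\ \mathcal H(\chi)\le v\}.
$$

Pairs $(J,v)$ for which this set is empty are ignored.

**Lemma B.2.** *If $v\ge B+\operatorname{pen}_J$, then $\mathbb EZ_J(v)\le C\sqrt{v\operatorname{pen}_J}$.*

**Proof.** Put $L'=\min\{L,1+m/D\}$ and $\Lambda=\log(edqL')$. Since $\Gamma_0\ge D$, we have $D\Lambda\le\operatorname{pen}_J\le v$.

By monotone convergence, it suffices to treat finitely many candidates. Identify them with a set $\Theta\subset\mathbb R^D$ by listing the core entries and the nonzero factor entries. Fix $\theta_0\in\Theta$, and put $x_\omega=\mathcal X_\omega(\theta_0)$ and $f_\omega(\theta)=\mathcal X_\omega(\theta)-x_\omega$. Each $f_\omega$ has degree at most $d+1$. By the triangle inequality,

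$$
m\,\mathbf h^2(\mathbf P^*,\mathbf p_{\theta_0})\le4v,\qquad m\,\mathbf h^2(\mathbf p_{\theta_0},\mathbf p_\theta)\le4v. \tag{7}
$$

*Step 1: random gauges.* Let $\delta_\omega=\mathbf 1\{\omega\in\Omega\}$. With all densities evaluated at $\mathcal Y_\omega$, define

$$
u_\omega(\theta)=\tfrac12\delta_\omega\big[\psi(\bar p_\omega,p_{\mathcal X_\omega(\theta)})-\psi(\bar p_\omega,p_{x_\omega})\big],
$$

$$
g_\omega(t)=\delta_\omega\max_{\theta'\in\Theta:\ f_\omega(\theta')\ne0}\psi^2(p_{x_\omega},p_{\mathcal X_\omega(\theta')})\min\Big\{1,\frac t{|f_\omega(\theta')|}\Big\}^3 .
$$

An empty maximum is zero. Each $g_\omega$ is a gauge bounded by one.

For $a,b,b'\ge0$, we have $|\psi(a,b)-\psi(a,b')|\le2|\psi(b',b)|$. Indeed, for $a>0$ the left side equals $2a|b-b'|/((a+b)(a+b'))$, and for $a=0$ one has $\psi(0,b)=\mathbf 1\{b>0\}$. Consequently,

$$
u_\omega(\theta)^2\le\delta_\omega\psi^2(p_{x_\omega},p_{\mathcal X_\omega(\theta)})\le\varphi_\omega(\theta):=g_\omega(|f_\omega(\theta)|). \tag{8}
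$$

Each set $\{b\ge0:\psi(a,b)>z\}$ is empty, all of $[0,\infty)$, or an open half-line. Hence (N1) gives condition (b) of Lemma A.2. Conditionally on the data, that lemma applies with $R=\max_\theta\sum_\omega\varphi_\omega(\theta)$.

*Step 2: the size of $R$.* Fix $\theta$ and $\omega$ with $t=|f_\omega(\theta)|>0$. Split the maximum defining $g_\omega(t)$ according to whether $|f_\omega(\theta')|$ lies in $(0,t]$ or in $(2^{l-1}t,2^lt]$ for some $l\ge1$. For finite $L$, (N2) bounds the integral of this maximum against $p_{x_\omega}$ by

$$
G_{x_\omega}(t)+\sum_{l\ge1}8^{1-l}G_{x_\omega}(2^lt)\le9L\,h^2(p_{x_\omega},p_{\mathcal X_\omega(\theta)}).
$$

By (5) and (7), $\mathbb E\sum_\omega\varphi_\omega(\theta)\le72Lv+16v$. This expectation is also at most $m\le(m/D)v$. It is therefore at most $88L'v$ in all cases.

The functions $\varphi_\omega$ themselves satisfy the conditions on $u$ in Lemma A.2, with $q=2$, because $\varphi_\omega^2\le\varphi_\omega$ and $g_\omega$ is monotone. They are independent over $\omega$. Symmetrization, (4) with $\alpha=1$, and Jensen's inequality give

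$$
\mathbb ER\le88L'v+C\sqrt{D\Lambda\,\mathbb ER}.
$$

Since $R\le N$ and $D\Lambda\le v$, we conclude that $\mathbb ER\le CL'v$.

*Step 3: the process.* Put $S=\max_\theta\sum_\omega u_\omega(\theta)^2$ and $W=\mathbb E\max_\theta|\sum_\omega\zeta_\omega u_\omega(\theta)|$. Inequality (4) with $\alpha=L'$, together with Step 2, gives

$$
W\le C\sqrt{D(\Lambda\,\mathbb ES+v)}.
$$

By (6), (7) and (8), $\mathbb E\sum_\omega u_\omega(\theta)^2\le48v$ for each $\theta$. Since $|u_\omega|\le1$, symmetrization and the contraction principle [4] give $\mathbb ES\le48v+8W$. Thus $W^2\le CD\Lambda(v+W)$, and so $W\le C\sqrt{D\Lambda v}$.

The centered statistic at $\theta_0$ has mean zero. A final symmetrization therefore gives $\mathbb EZ_J(v)\le4W$. ∎

We also need Talagrand's inequality for independent summands that need not be identically distributed [12]. Let $Z$ be a countable supremum of sums of centered functions of independent variables. Suppose each summand is bounded by $2$ in absolute value and each sum has variance at most $V$. Then, for $x>0$,

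$$
\mathbb P\big(Z>C(\mathbb EZ+\sqrt{Vx}+x)\big)\le e^{-x}. \tag{9}
$$

**Proof of Theorem 4.1.** For given $\mathcal P,\mathbf r,\mathbf s$, there are at most $\prod_i\binom{n_ir_i}{s_i}\le e^{\Gamma_0}$ patterns. Also $\sum_ir_i\le r_1\cdots r_d+d-1\le D$, so $2\Gamma_0\ge\sum_i(r_i+s_i)$. Hence

$$
\sum_Je^{-3\operatorname{pen}_J}\le\sum_{\mathcal P}e^{-\Delta(\mathcal P)}\Big(\sum_{k\ge1}e^{-k}\Big)^{2d}\le1.
$$

For $\kappa\ge8$ and integers $l\ge0$, put

$$
v_{J,l}=2^l\big(B+\kappa(\operatorname{pen}_J+\xi)\big),\qquad x_{J,l}=3\operatorname{pen}_J+\xi+l+1\le4v_{J,l}/\kappa .
$$

By (6), the sums defining $Z_J(v_{J,l})$ have variance at most $12v_{J,l}$. Lemma B.2 and (9) give $Z_J(v_{J,l})\le Cv_{J,l}/\sqrt\kappa$ with probability at least $1-e^{-x_{J,l}}$. Fix an absolute $\kappa$ with $C/\sqrt\kappa\le1/8$, and set $\lambda_0=\kappa/8$. With probability at least $1-e^{-\xi}$, we then have $Z_J(v_{J,l})\le v_{J,l}/8$ for all $J$ and $l$. We work on this event.

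For $\chi\in\Upsilon_J$, take the least $l$ with $\mathcal H(\chi)\le v_{J,l}$. Then $v_{J,l}\le v_{J,0}+2\mathcal H(\chi)$. By (6), $\mathbb E\mathbf T(\bar\chi,\chi)\le10B-\mathcal H(\chi)/2$. Therefore

$$
\mathbf T(\bar\chi,\chi)\le11B-\tfrac14\mathcal H(\chi)+\lambda_0(\operatorname{pen}(\chi)+\xi)\qquad\text{for all }\chi\in\Upsilon .
$$

Since $\lambda\ge\lambda_0$ and $\mathbf T$ is antisymmetric, this implies

$$
\Phi(\bar\chi)\le11B+\lambda_0\xi+\lambda\operatorname{pen}(\bar\chi),\qquad
\Phi(\widehat\chi)\ge\tfrac14\mathcal H(\widehat\chi)-11B-\lambda_0\xi-\lambda\operatorname{pen}(\bar\chi).
$$

From $\Phi(\widehat\chi)\le\Phi(\bar\chi)+1$ we obtain

$$
\mathcal H(\widehat\chi)\le88B+8\lambda\operatorname{pen}(\bar\chi)+8\lambda_0\xi+4.
$$

Finally, $m\,\mathbf h^2(\mathbf P^*,\mathbf p_{\widehat\chi})\le2B+2\mathcal H(\widehat\chi)$. Choose $\bar\chi$ within a factor two of the infimum in the theorem, which is positive. Integration over $\xi$ gives the bound in expectation. ∎

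**Proof of Corollary 4.1.** We may assume that the factors of $\mathcal X^*$ are nonzero, using a zero core if $\mathcal X^*=0$. Approximate the positive entries of the core and factors from below by positive rationals. The resulting tensors have entries in $I$ and converge to $\mathcal X^*$. Since $\Gamma_{q,L}$ is nondecreasing in each $s_i\le n_ir_i$, Theorem 4.1 gives (a).

For (b), put $u=-\log H\le\gamma/2$ at one entry. The inequality $u\le(1+u)(1-e^{-u})$ gives $-2\log H\le(2+\gamma)h^2$.

For (c), write $x-z=\int(y-\frac{x+z}2)(p_x-p_z)\,d\mu$. The Cauchy–Schwarz inequality gives

$$
(x-z)^2\le4h^2(p_x,p_z)\int\Big(y-\frac{x+z}2\Big)^2(p_x+p_z)\,d\mu\le(8V+2c^2)\,h^2(p_x,p_z).\qquad∎
$$

## Appendix C. Proofs of Theorems 4.2–4.4

All models in this appendix are continuous and satisfy (N1) with $q=1$. Restricting $I$ preserves the type.

**Proof of Theorem 4.2.** The function $h_f(t)=h(f,f(\cdot-t))$ is even, continuous and subadditive.

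Let $f=e^{-V}$ with $V$ convex, and fix $y$ with $f(y)>0$. For $|u|\le t$, convexity gives

$$
V(y\pm u)\le\max\{V(y-t),V(y+t)\},\qquad V(y)-V(y-u)\le V(y+u)-V(y).
$$

Hence $|V(y-u)-V(y)|\le\max\{V(y-t),V(y+t)\}-V(y)$. Since $|\psi(a,b)|=\tanh(\frac12|\log(b/a)|)$, we obtain

$$
\sup_{|u|\le t}\psi^2(f(y),f(y-u))\le\psi^2(f(y),f(y-t))+\psi^2(f(y),f(y+t)). \tag{10}
$$

Integrate against $f$ and translate the second integral. This gives

$$
G_x(t)\le\int\frac{(f(y)-f(y-t))^2}{f(y)+f(y-t)}\,dy\le4h_f(t)^2.
$$

Therefore $G_x(\alpha t)\le G_x(\lceil\alpha\rceil t)\le4\lceil\alpha\rceil^2h_f(t)^2\le16\alpha^2h_f(t)^2$.

Now let $\log f$ be $b$-Lipschitz. Then $G_x(t)\le\min\{1,b^2t^2\}$. The function $h_f$ is positive away from zero and tends to one at infinity, so $h_0=\inf_{t\ge1}h_f(t)>0$. Subadditivity gives $h_f(t)\ge h_0\min\{1,t\}/2$. Thus (N2) holds with $L_f=4(1+b^2)/h_0^2$. Rescaling $x$ and $y$ together leaves (N2) unchanged. ∎

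**Proof of Theorem 4.3.** For the Poisson model, $h^2(p_x,p_z)=1-\exp(-(\sqrt x-\sqrt z)^2/2)$. For $t>0$, put $\phi_x(t)=\min\{1,t^2/(x+t)\}$. If $t=|z-x|$, then $(\sqrt x-\sqrt z)^2\ge\phi_x(t)/4$. Hence $h^2(p_x,p_z)\ge\phi_x(t)/9$.

Suppose $t\le x$. The likelihood is log-concave in the parameter, so the argument for (10) gives

$$
G_x(t)\le4h^2(p_x,p_{x-t})+4h^2(p_x,p_{x+t})\le\frac{4t^2}x\le\frac{8t^2}{x+t}.
$$

Suppose $t>x$. Separating $y=0$ from $y\ge1$ gives

$$
G_x(t)\le\tanh^2(t/2)+x\le\frac{3t}2\le\frac{3t^2}{x+t}.
$$

As $G_x\le1$, we have $G_x\le8\phi_x$ in both cases. Since $\phi_x(\alpha t)\le\alpha^2\phi_x(t)$, (N2) holds with $L=72$.

For the Bernoulli model, let $a_0=1-x$ and $a_1=x$. Then

$$
G_x(t)\le\sum_{y=0}^1\min\{a_y,t^2/a_y\}\le\sum_{y=0}^1\frac{3t^2}{2a_y+t}.
$$

For $t=|z-x|$, we have $\sum_yt^2/(2a_y+t)\le\sum_yt^2/(p_x(y)+p_z(y))\le4h^2(p_x,p_z)$. Hence (N2) holds with $L=12$. ∎

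**Proof of Theorem 4.4.** We use the following consequence of [11, Theorem 4]. There is an absolute $\eta_1>0$ such that the class $\mathcal F$ of log-concave densities with mean zero and variance in $[1,1+\eta_1]$ has, for each $\epsilon\in(0,1]$, a Hellinger $\epsilon$-net within $\mathcal F$ of size at most $\exp(C\epsilon^{-1/2})$.

Let $\mathcal F_m$ be such a net for $\epsilon=m^{-2/5}$, and let $\sigma_j^2=(1+\eta_1)^j$ for $j\in\mathbb Z$. Let $\mathfrak P$ consist of the additive models on $[0,\infty)$ generated by $\sigma_j^{-1}f(\cdot/\sigma_j)$, with $f\in\mathcal F_m$. Give them the weights

$$
\Delta=\log|\mathcal F_m|+2\log(3+|j|).
$$

These satisfy $\sum e^{-\Delta}\le1$, and every model has type $(1,16)$.

Choose $j$ with $\sigma^2/\sigma_j^2\in[1,1+\eta_1]$. Some density at this scale is within squared Hellinger distance $m^{-4/5}$ of the true noise density. Its weight is at most $Cm^{1/5}+C\log(3+|\log\sigma|)$. Apply Theorem 4.1 with this model and rational approximations of $\mathcal X^*$. ∎

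## Appendix D. Proofs of Theorems 5.1 and 5.2

Call a partition of the index set into $Q$ blocks *balanced* if every block has at most $2^dN/Q$ elements.

**Lemma D.1.** *Assume (2).*

*(a) There is a balanced partition with $D/(2d+2)\le Q\le D$ such that every $I$-valued tensor that is constant on its blocks lies in $\mathfrak L(\mathbf r,\mathbf s,I)$.*

*(b) There is a balanced partition with $Q\ge\Gamma_0/(6d+6)$ such that, for any $x_0,x_1\in I$, every $\{x_0,x_1\}$-valued tensor that is constant on its blocks lies in $\mathfrak L(\mathbf r,\mathbf s,I)$.*

**Proof.** Split each $[n_j]$ into $r_j$ groups of size at most $2n_j/r_j$. Let $B_j\in\{0,1\}^{n_j\times r_j}$ be the membership matrix, so that $\|B_j\|_0=n_j\le s_j$.

*Case I: the core.* Take $A_j=B_j$ for all $j$. The products of groups form a balanced partition with $Q=r_1\cdots r_d$, and the core assigns arbitrary values to the blocks.

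*Case II: the $i$th factor.* Take $A_j=B_j$ for $j\ne i$, and put $k=\lfloor s_i/n_i\rfloor\in[1,r_i]$. Let $l=1$, or let $l\ge2$ satisfy $k2^l\le r_i$.

The matrix $\mathcal C_{(i)}$ has $R_i=\prod_{j\ne i}r_j\ge kl$ columns. Split them into groups indexed by $(a,b)\in[k]\times[l]$, each of size at most $2R_i/(kl)$. One index in mode $i$ and one such group determine a block. This gives a balanced partition with $Q=n_ikl$.

If $l=1$, let row $a\le k$ of $\mathcal C_{(i)}$ be the indicator of group $a$. The first $k$ columns of $A_i$ then assign arbitrary values to the blocks.

If $l\ge2$, index $k2^l$ rows of $\mathcal C_{(i)}$ by $(a,\nu)\in[k]\times\{0,1\}^l$. Let row $(a,\nu)$ equal $x_{\nu_b}$ on group $(a,b)$ for each $b$, and zero elsewhere. In each row of $A_i$ and for each $a$, place a single one in some column $(a,\nu)$. These choices realize every assignment of $x_0,x_1$ to the blocks.

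In both constructions all other entries are zero, and $\|A_i\|_0\le n_ik\le s_i$.

For (a), take $l=1$, note that $s_i/2\le n_ik\le s_i$, and choose the largest of the $d+1$ partitions. For (b), take $l=\max\{1,\lfloor\log_2(r_i/k)\rfloor\}$. Then $3l\ge\log(er_i/k)\ge\log(en_ir_i/s_i)$, so $n_ikl\ge\frac16s_i\log(en_ir_i/s_i)$. Again choose the largest partition. ∎

We use the standard reduction to testing [21]. Give the blocks independent values, uniformly distributed over a finite set whose laws have pairwise squared Hellinger distance at least $\delta$. Given an estimator, decode each block $\mathcal B$ by the value $x$ minimizing $\sum_{\omega\in\mathcal B}h^2(p_x,\widetilde P_\omega)$. By the triangle inequality, a decoding error costs at least $|\mathcal B|\delta/4$ on that block. The data outside $\mathcal B$ are independent of its value and its data. If the Bayes error based on the data in each block is at least $\pi$, it follows that

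$$
\mathfrak R(\mathcal P)\ge\pi\delta/4. \tag{11}
$$

**Proof of Theorem 5.1.** Use Lemma D.1(b). By continuity, there are $x_0,x_1\in I$ with

$$
h^2(p_{x_0},p_{x_1})=\delta:=\min\{h_{\max}^2/2,\ Q/(2^{d+3}m)\}.
$$

Squared Hellinger distance is subadditive over products. Thus the two laws of the data in a block, including the sampling indicators, have squared distance at most $(m/N)|\mathcal B|\delta\le1/8$. Their total variation distance is at most $\sqrt{2/8}=1/2$. So $\pi\ge1/4$, and (11) gives $\mathfrak R(\mathcal P)\ge\delta/16$. ∎

**Proof of Theorem 5.2.** The upper bound follows from Corollary 4.1(a) and $\mathbf h\le1$.

The Gaussian model with $\sigma=c$ belongs to $\mathfrak N_L$ and has $h_{\max}^2=1-e^{-1/8}$. Theorem 5.1 therefore gives the lower bound $\min\{1,\Gamma_0/m\}$, up to a constant depending on $d$. Put $L'=\min\{L,1+m/D\}$. If $L'<256$, this proves the theorem. Otherwise it suffices to find a model in $\mathfrak N_L$ with risk $\gtrsim_dD\log(L')/m$.

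Use the partition of Lemma D.1(a), and set

$$
\ell=\frac{2^dm}Q\ge L',\qquad M=\Big\lfloor\frac{\sqrt{L'}}2\Big\rfloor\ge8,\qquad \vartheta=\Big(\frac{M\log M}{4\ell}\Big)^{1/2}\le1.
$$

For $x\in[0,M-1]$, define a density on $[0,M]$ by

$$
p_x(y)=\frac{1+\vartheta\,\mathbf 1\{x\le y\le x+1\}}{M+\vartheta}.
$$

Rescaling the parameter to $[0,c]$ changes neither the type nor the minimax risk. Condition (N1) holds with $q=1$. With $t_0=\min\{1,|x-z|\}$, direct calculation gives

$$
h^2(p_x,p_z)=\frac{t_0(\sqrt{1+\vartheta}-1)^2}{M+\vartheta}\ge\frac{t_0\vartheta^2}{9M},\qquad
K(p_x\|p_z)=\frac{t_0\vartheta\log(1+\vartheta)}{M+\vartheta}\le\frac{\vartheta^2}M\le1.
$$

In particular, the model is continuous.

We have $|\psi(p_x,p_z)|\le\vartheta/2$ everywhere. For $|z-x|\le t$, this function vanishes unless $y$ is within $t$ of $x$ or of $x+1$. That set has $p_x$-probability at most $4t\cdot2/M\le t$. Hence $G_x(t)\le\frac14\vartheta^2\min\{1,t\}$, and (N2) holds with constant $9M/4\le L$. The model therefore belongs to $\mathfrak N_L$.

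Give the blocks values in $\{0,1,\dots,M-1\}$, so that we may take $\delta=\vartheta^2/(9M)$. The divergence between any two laws of the data in one block is at most $\ell\vartheta^2/M=\frac14\log M$. Fano's inequality gives

$$
\pi\ge1-\frac14-\frac{\log2}{\log M}\ge\frac13.
$$

Finally, $M\ge(L')^{1/4}$ and $Q\ge D/(2d+2)$. By (11),

$$
\mathfrak R(\mathcal P)\ge\frac{\log M}{432\,\ell}\gtrsim_d\frac{D\log L'}m.\qquad∎
$$
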